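# Beyond Moment Agreement: Sharp Mis-specification Bounds Show When Interchange Recovers Sobol Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Matched-pair interchange scores each of $K$ transformer components by an index that stands in for a total Sobol index. Guo, Du and Chen (2026) bound the gap between the two by $(16B\varepsilon_{\rm int}+3\varepsilon_{\rm dep})/v_0$. They assume that outputs are bounded by $B$, and that the relevant moments under the activation law and the product law already agree to within $\varepsilon_{\rm dep}$. We remove the boundedness assumption from this result and determine exactly which pairs of observed and ideal index vectors can occur. We then derive moment agreement from the activation law. Suppose a bounded response has interactions of order at most $d$, and each component's law given the earlier components is within total variation $\alpha$ of its marginal. Then $\varepsilon_{\rm dep}=O(B^2\alpha\min\{d^2,K\})$, even when the activation law and the product law are nearly singular. Lower bounds show that no estimator based on the interchange outputs can improve the order of either bias term. They also give the minimax rate under the original assumptions, jointly in all parameters.

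## 1 Introduction

An interchange intervention replaces one internal activation by a donor's activation and records how the output moves. After normalization, the mean squared movement has the form of Jansen's formula for a total Sobol index (Jansen, 1999; Sobol, 2001). That formula requires independent inputs and exact resampling, and a network provides neither. The main theorem of Guo, Du and Chen (2026, Proposition 1) controls the discrepancy. With $M$ matched pairs, it states that

$$
|\overline{\mathrm{ST}}_k-\mathrm{ST}^\star_k|\le\frac{16B\varepsilon_{\rm int}+3\varepsilon_{\rm dep}}{v_0},
\qquad
\max_k|\widehat{\mathrm{ST}}_k-\overline{\mathrm{ST}}_k|=O_P\big(\sqrt{\log K/M}\big).
\tag{1}
$$

Here $\varepsilon_{\rm int}$ is a fidelity error and $v_0$ is a variance floor. The parameter $\varepsilon_{\rm dep}$ is an assumed bound on how much dependence changes the numerator and denominator of the index. The theorem does not say which activation laws make it small.

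A simple example shows the difficulty. Let the activations be a Markov chain of signs in which neighbors agree with probability $\frac12+\alpha$. For any fixed $\alpha>0$, the total variation distance between this law and the product of its marginals tends to one as $K$ grows. A bound through a global distance between the two laws therefore becomes vacuous, however weak the dependence is.

We show that a bounded response with interactions of order at most $d$ is affected only by the $O(d^2)$ largest conditional dependence coefficients. The proof represents the product law as the expectation of a random signed measure built around the observed activations. A polynomial inequality then controls the signed correction.

Our results strengthen (1) in three ways. (1) We replace its first inequality by an exact description of the attainable index vectors, with no boundedness or smallness condition (Proposition 1). (2) We bound $\varepsilon_{\rm dep}$ through a coefficient of the activation law, with no dependence on $K$ (Proposition 2). (3) We give a finite-sample bound whose leading sampling term contains $\log d$ in place of $\log K$ (Proposition 3), and prove that the fidelity, dependence and leading sampling terms all have optimal order (Proposition 4).

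## 2 Related Work and Setup

### 2.1 Related work

**Sobol indices under response error.** Janon, Nodet and Prieur (2011) certify sensitivity indices computed from a surrogate model. Panin (2021) bounds their error by the surrogate's relative $L^2$ error, and the use of $L^2$ geometry in place of a supremum bound is already present there. That setting compares two functions of the same independent inputs. Here the clean and swapped outputs have separate errors and the inputs are dependent, so the attainable region is different.

**Sensitivity under dependence.** Chastaing, Gamboa and Prieur (2012) extend the Sobol decomposition under a lower bound on a density ratio. Hart and Gremaud (2018) study perturbations of the input law. Gnasso (2026) bounds the bias of Shapley importance through a Kullback–Leibler divergence between copulas, and Loginov (2026) obtains sharp bounds on the bias of assuming independence for two ordinal inputs. Global density ratios and divergences degenerate with $K$ in the example of Section 1.

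**Comparison with product measures.** Sequential coupling (Marton, 1986) and Stein's method (Bresler and Nagaraj, 2019; Reinert and Ross, 2019) compare expectations through single-coordinate conditional laws. The result closest to Proposition 2 is Theorem 2.1 of Reinert and Ross. It treats binary vectors, conditions each coordinate on all the others, and involves the worst-case increment of the function in each coordinate. We allow arbitrary coordinate spaces, condition only on earlier coordinates, and do not sum worst-case increments. Section 4.2 shows that the gain can be exponential in $d$.

**Bounded polynomials and local concentration.** The pointwise sensitivity bound in our proof adapts Theorem 3.3 of Filmus, Hatami, Keller and Lifshitz (2016) to general product spaces. Its proof, and our use of Chebyshev polynomials in the lower bound, follow Nisan and Szegedy (1994). The fact that small means can replace $\log K$ by an effective dimension is the local Glivenko–Cantelli phenomenon (Cohen and Kontorovich, 2023; Blanchard and Voráček, 2024).

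### 2.2 Setup

The activations $G=(G_1,\dots,G_K)$ take values in a product of standard Borel spaces. Their law is $P$, their marginals are $P_k$, and $Q=\bigotimes_kP_k$. Let $G'$ be an independent copy of $G$. The exact resample $G^{(k)}$ is $G$ with $G_k$ replaced by $G'_k$. Define $Z\sim Q$ and $Z^{(k)}$ in the same way.

The ideal response is a measurable function $h$. The observed clean and swapped outputs are $Y$ and $Y^{(k)}$. All responses are square integrable and $\operatorname{Var}Y>0$. The observed and ideal indices are

$$
t_k=\overline{\mathrm{ST}}_k=\frac{\mathbb E(Y-Y^{(k)})^2}{2\operatorname{Var}Y},
\qquad
s_k=\mathrm{ST}^\star_k=\frac{\mathbb E(h(Z)-h(Z^{(k)}))^2}{2\operatorname{Var}h(Z)}.
$$

The data are $M$ independent copies of $(Y,Y^{(1)},\dots,Y^{(K)})$. The estimator is $\widehat{\mathrm{ST}}_k=\widehat N_k/(2\widehat V)$, where

$$
\widehat N_k=\frac1M\sum_{i=1}^M(Y_i-Y_i^{(k)})^2,\qquad
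\widehat V=\frac1M\sum_{i=1}^M(Y_i-\bar Y)^2.
$$

We set it to zero if $\widehat V=0$. Throughout,

$$
\eta=\varepsilon_{\rm int}/\sqrt{v_0},\qquad
\rho=\varepsilon_{\rm dep}/v_0,\qquad
\kappa=B^2/v_0.
$$

## 3 Separating Fidelity, Dependence, and Sampling Error

### 3.1 Interaction order and sequential dependence

A function has *order at most $r$* if it is a finite sum of bounded measurable functions, each depending on at most $r$ groups. Every bounded measurable function has order at most $K$.

Fix an ordering of the groups, such as layer order. Let $\pi_j$ be the conditional law of $G_j$ given $G_1,\dots,G_{j-1}$, and define

$$
a_j=\sup_E|\pi_j(E)-P_j(E)|,
\qquad
\Lambda_m=\max_{|S|\le m}\sum_{j\in S}a_j.
\tag{2}
$$

These random variables are defined by $P$ and do not involve $h$. If every $a_j\le\alpha$, then $\Lambda_m\le\alpha\min\{m,K\}$. For unbiased bits, this condition describes the sources of Santha and Vazirani (1986).

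### 3.2 Theoretical guarantees

Appendix B gives formal statements and proofs. Proposition 1 characterizes all attainable pairs $(s,t)$. For a single group and $\rho+\eta^2<1$, it gives

$$
\frac{\big(\sqrt{(2s_k-\rho)_+}-2\eta\big)_+^2}{2\big(\sqrt{1+\rho}+\eta\big)^2}
\ \le\ t_k\ \le\
\frac{\big(\sqrt{2s_k+\rho}+2\eta\big)^2}{2\big(\sqrt{1-\rho}-\eta\big)^2},
\tag{3}
$$

and both endpoints are attained when $K\ge3$. Under a weaker side condition than the one needed for (1), it follows that

$$
|\overline{\mathrm{ST}}_k-\mathrm{ST}^\star_k|\le
\frac{11\varepsilon_{\rm int}}{\sqrt{v_0}}+\frac{3\varepsilon_{\rm dep}}{v_0}.
$$

Proposition 2 shows that, if $|h|\le B$ and $h$ has order at most $d$, one may always take

$$
\varepsilon_{\rm dep}=16B^2\,\mathbb E\Lambda_{8d^2}.
$$

Propositions 3 and 4 add sampling error and prove optimality. Let $K\ge5$, $3\le d\le K$, $B^2\ge4v_0$ and $\max_ja_j\le\alpha$. The minimax error for estimating all $K$ ideal indices is then of order

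$$
\psi=\min\left\{1,\ \frac{\varepsilon_{\rm int}}{\sqrt{v_0}}
+\frac{\min\{\varepsilon_{\rm dep},\,B^2\alpha\min(d^2,K)\}}{v_0}
+B\sqrt{\frac{\log d}{v_0M}}\right\}
\tag{4}
$$

once $M\ge\kappa(\log K)^2/\log d$. The original model is the case $d=K$, $\alpha=1$, and there (4) holds for every $M$.

## 4 Examples

### 4.1 A weakly dependent chain

In the chain of Section 1, $a_1=0$ and $a_j=\alpha$ for $j\ge2$. The fraction of agreeing neighbors tends to $\frac12+\alpha$ under $P$ and to $\frac12$ under $Q$, so the two laws become singular as $K\to\infty$. Nevertheless, Proposition 2 gives $\varepsilon_{\rm dep}\le128B^2d^2\alpha$ for every $K$.

### 4.2 A routing response

Let $f$ read $r-1$ address bits and return the sign stored at one of $2^{r-1}$ locations. It has order at most $r$, but its worst-case coordinate increments sum to at least $2^r$. A comparison through those increments gives an error bound of order $2^r\alpha$. Proposition 2(i) gives $16r^2\alpha$.

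The direction of conditioning also matters. Suppose a uniform sign $G_1$ is followed by many conditionally independent signs, each agreeing with it with probability $\frac12+\alpha$. Every sequential coefficient is at most $\alpha$, although $G_1$ is nearly determined by the other coordinates.

### 4.3 The published factual-recall profile

Guo, Du and Chen flag a group when its estimated index exceeds one. Proposition 1 shows that exact specification imposes precisely one further constraint on the index vector, namely $\sum_kt_k\ge1$. Their three largest reweighted scores among the 24 groups of GPT-2 small are $0.197$, $0.045$ and $0.030$. All 24 therefore sum to at most

$$
0.197+0.045+22(0.030)=0.902.
$$

These point estimates pass their flag and violate the second constraint. This calculation ignores sampling uncertainty and is not a significance test.

## 5 Discussion and Limitations

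The output bound $B$ is unnecessary in the fidelity term. It is necessary in the dependence term once dependence is measured by the coefficients (2). For a low-order response, that term stops growing with the number of groups at $K\asymp d^2$.

We do not claim that the coefficients (2) are small in a trained transformer. They can equal one when an activation is determined by earlier activations. Propositions 1 and 3 do not need them to be small. As in (1), our sampling results assume independent pairs, so they do not cover the randomness of a shared nearest-neighbor donor pool. The lower bound does not treat $d\le2$. When $d<K$ and $M<\kappa(\log K)^2/\log d$, our upper and lower bounds differ by the additive term $\kappa\log K/M$.

# Appendix

**Organization.**

| Appendix | Content |
|---|---|
| A | Notation and standard facts |
| B.1 | The exact mis-specification region (Proposition 1) |
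| B.2 | The dimension-free dependence bound (Proposition 2) |
| B.3 | Finite-sample concentration (Proposition 3) |
| B.4 | Minimax optimality (Proposition 4) |

## A Notation

We write $\operatorname{osc}f=\sup f-\inf f$ and $x_+=\max\{x,0\}$. The vector $x^{j\to y}$ is $x$ with coordinate $j$ replaced by $y$. A *random sign* is uniform on $\{-1,1\}$.

Let $h=\sum_Sh_S$ be the orthogonal ANOVA decomposition under $Q$ (Efron and Stein, 1981). The numbers $p_S=\operatorname{Var}_Qh_S/\operatorname{Var}_Qh$ form a probability distribution on nonempty sets, and $s_k=\sum_{S\ni k}p_S$. Hence

$$
s\in[0,1]^K,\qquad \nu:=\sum_ks_k=\sum_S|S|p_S\ge1.
\tag{5}
$$

If $h$ has order at most $d$, then $p_S=0$ for $|S|>d$, so $\nu\le d$.

## B Theoretical Foundations

### B.1 Exact Mis-specification Region: Statement and Proof

The following assumptions are those of Guo, Du and Chen, with boundedness and the side condition $4B\varepsilon_{\rm int}+\varepsilon_{\rm dep}\le v_0/2$ deleted.

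**Assumption 1 (Fidelity).** We have $\|Y-h(G)\|_2\le\varepsilon_{\rm int}$ and $\|Y^{(k)}-h(G^{(k)})\|_2\le\varepsilon_{\rm int}$ for all $k$.

**Assumption 2 (Moment agreement).** We have $|\operatorname{Var}h(G)-\operatorname{Var}h(Z)|\le\varepsilon_{\rm dep}$ and, for all $k$,

$$
\big|\mathbb E(h(G)-h(G^{(k)}))^2-\mathbb E(h(Z)-h(Z^{(k)}))^2\big|\le\varepsilon_{\rm dep}.
$$

**Assumption 3 (Variance floor).** We have $\operatorname{Var}h(Z)\ge v_0>0$.

**Proposition 1 (Exact region of observed and ideal indices).**

(i) (*Necessity*) Under Assumptions 1–3, we have $s\in[0,1]^K$ and $\sum_ks_k\ge1$, and there is $\lambda>0$ such that

$$
\begin{aligned}
\sqrt{(1-\rho)_+}-\eta&\le\lambda\le\sqrt{1+\rho}+\eta,\\
\sqrt{(2s_k-\rho)_+}-2\eta&\le\lambda\sqrt{2t_k}\le\sqrt{2s_k+\rho}+2\eta\qquad\text{for all }k.
\end{aligned}
\tag{6}
$$

(ii) (*Sufficiency*) If $K\ge3$, every pair $(s,t)$ with $t\in[0,\infty)^K$ that satisfies these conditions arises from a model satisfying Assumptions 1–3.

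(iii) (*One group*) If $\rho+\eta^2<1$, then (3) holds under Assumptions 1–3. For $K\ge3$ and each $s_k\in[0,1]$, each endpoint is attained by a model whose responses are bounded by $5\sqrt{v_0}$.

(iv) (*Linear bound*) Under Assumptions 1–3, if $4\eta+\rho\le\frac12$, then $\operatorname{Var}Y\ge v_0/2$ and

$$
\max_k|t_k-s_k|\le b:=11\eta+3\rho.
$$

**Comparison with (1).** If $|h(Z)|\le B$, then $v_0\le B^2$, and so $\eta\le B\varepsilon_{\rm int}/v_0$. The original side condition therefore implies that of (iv), and (iv) implies the first inequality in (1). The fidelity term is smaller by the factor $16B/(11\sqrt{v_0})$, which can be arbitrarily large. The upper bounds use no property of $G^{(k)}$ beyond Assumptions 1 and 2, so they also hold for other donor laws.

*Proof.*

*Step 1 (necessity).* The conditions on $s$ are (5). Divide all responses by the standard deviation of $h(Z)$. The indices do not change, and the errors in Assumptions 1 and 2 become at most $\eta$ and $\rho$. In these units put

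$$
\sigma=\operatorname{sd}h(G),\quad \lambda=\operatorname{sd}Y,\quad
n_k=\|h(G)-h(G^{(k)})\|_2,\quad \bar n_k=\|Y-Y^{(k)}\|_2.
$$

Assumption 2 and the triangle inequality give

$$
|\sigma^2-1|\le\rho,\quad |n_k^2-2s_k|\le\rho,\quad
|\lambda-\sigma|\le\eta,\quad |\bar n_k-n_k|\le2\eta.
\tag{7}
$$

Since $\bar n_k=\lambda\sqrt{2t_k}$, this proves (6).

*Step 2 (realizing the ideal indices).* By scaling, take $v_0=1$. Given $(s,t,\lambda)$ as in (i), set $\bar n_k=\lambda\sqrt{2t_k}$. By (6) we can choose $\sigma,n_k\ge0$ satisfying (7).

Let $U$ be uniform on $[0,1]$ and $G=(U,\dots,U)$. Let $\mathcal D_0$ be the diagonal of $[0,1]^K$. Let $\mathcal D_k$ consist of the points whose coordinates other than $k$ share a value different from $x_k$. Since $K\ge3$, these sets are disjoint and $Q$-null. Almost surely, $G\in\mathcal D_0$ and $G^{(k)}\in\mathcal D_k$.

As in systematic sampling (Madow, 1949), lay arcs of lengths $s_1,\dots,s_K$ end to end around a circle of circumference one. They cover the circle. The arcs containing a uniform point thus form a random nonempty set, whose law $(p_S)$ satisfies $\sum_{S\ni k}p_S=s_k$.

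Let $\xi(u)$ be $1$ for $u\ge\frac12$ and $-1$ otherwise. Outside $\mathcal D_0\cup\dots\cup\mathcal D_K$, define

$$
h(x)=\sum_S\sqrt{p_S}\prod_{j\in S}\xi(x_j).
$$

Under $Q$, this function has variance one and total indices $s$.

*Step 3 (realizing the observed indices).* Choose $\theta$ with $\lambda-\sigma=\eta\cos\theta$. Put $\omega(u)=\xi(u)\cos\theta+\sin\theta$, so that $\|\omega(U)\|_2=1$. Let $\epsilon_k=1$ if $\bar n_k\ge n_k$, and $\epsilon_k=-1$ otherwise. With $u$ denoting the repeated coordinate value, define

$$
h=\sigma\xi(u)\ \text{ on }\mathcal D_0,
\qquad
h=\sigma\xi(u)-\epsilon_kn_k\omega(u)\ \text{ on }\mathcal D_k.
$$

Assumption 2 follows from (7). Now set

$$
Y=h(G)+\eta\omega(U)=\lambda\xi(U)+\eta\sin\theta,
\qquad
Y^{(k)}=Y-\epsilon_k\bar n_k\omega(U).
$$

Then $Y^{(k)}-h(G^{(k)})=(\eta-|\bar n_k-n_k|)\,\omega(U)$, which has norm at most $\eta$. Assumption 1 therefore holds. The observed index is $\bar n_k^2/(2\lambda^2)=t_k$, proving (ii).

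*Step 4 (one group).* If $\rho+\eta^2<1$, the lower limit for $\lambda$ in (6) is positive. Dividing by $\lambda$ gives (3).

To attain an endpoint, give one other group the ideal index $1-s_k$ and all remaining groups the index zero. Take $\lambda$ and $\bar n_k$ at opposite ends of their nonnegative ranges, and take any admissible values for the other $\bar n_j$. We may then choose $\theta\in\{0,\pi\}$, so $|\omega|=1$. All responses are bounded by $\sqrt2+\sqrt3+1<5$.

*Step 5 (linear bound).* Here $\eta\le\frac18$ and $\rho\le\frac12$. Also

$$
\lambda^2\ge(\sqrt{1-\rho}-\eta)^2\ge1-\rho-2\eta\ge\tfrac12,
$$

which gives the variance claim. The upper bound in (3) yields

$$
t_k-s_k\le2\left(\frac\rho2+2\eta\sqrt{5/2}+2\eta^2+\rho+2\eta\right)\le3\rho+11\eta.
$$

Write the lower bound in (3) as $q/(1+y)$, where $1+y=(\sqrt{1+\rho}+\eta)^2$. Then $0\le q\le1$ and $0\le y\le\rho+3\eta$. The inequality $(x-2\eta)_+^2\ge x^2-4\eta x$ for $x\ge0$ gives $q\ge s_k-\rho/2-3\eta$. Hence

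$$
t_k\ge q-y\ge s_k-\tfrac32\rho-6\eta. \qquad\blacksquare
$$

The construction shows that Assumption 2 can hold with $\varepsilon_{\rm dep}=0$ when all groups are identical. It is therefore not a measure of how nearly $P$ factorizes. The next result supplies such a measure.

### B.2 Dimension-Free Dependence Bound: Statement and Proof

**Assumption 4 (Bounded response of order $d$).** The function $h$ has order at most $d$, and $|h|\le B$ everywhere.

**Proposition 2 (Only the largest dependence coefficients matter).** Let $P$ be any law, with coefficients (2).

(i) (*Comparison inequality*) Every function $f$ of order at most $r$ satisfies

$$
|\mathbb E_Pf-\mathbb E_Qf|\le4\operatorname{osc}(f)\,\mathbb E\Lambda_{2r^2}.
$$

(ii) (*Moment agreement*) Assumption 4 implies Assumption 2 with $\varepsilon_{\rm dep}=16B^2\,\mathbb E\Lambda_{8d^2}$.

*Proof.*

*Step 1 (pointwise sensitivity).* Let $o_j(x)$ be the oscillation of $y\mapsto f(x^{j\to y})$. We claim that

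$$
o_j(x)\le\operatorname{osc}f,\qquad
\sum_jo_j(x)\le2r^2\operatorname{osc}f.
\tag{8}
$$

The first inequality is immediate. For the second, fix a point $y$ and replace each $x_j$ by $y_j$ independently with probability $u$. The mean $p(u)$ of $f$ at the resulting point is a polynomial of degree at most $r$. On $[0,1]$, its values lie in an interval of length $\operatorname{osc}f$.

Markov's polynomial inequality states that $\max_{[0,1]}|q'|\le2r^2\max_{[0,1]}|q|$ when $\deg q\le r$. Apply it to $p$ minus the midpoint of that interval to obtain

$$
\Big|\sum_j\big(f(x^{j\to y_j})-f(x)\big)\Big|=|p'(0)|\le r^2\operatorname{osc}f.
$$

Using this for two points $y,y'$ and subtracting gives

$$
\sum_j\big(f(x^{j\to y_j})-f(x^{j\to y_j'})\big)\le2r^2\operatorname{osc}f.
$$

Take the supremum separately over each pair $(y_j,y_j')$ to get (8).

*Step 2 (signed perturbations of a point mass).* Fix signed measures $\mu_1,\dots,\mu_K$, where $\mu_j$ is a difference of two probability measures at total variation distance $c_j$. Put $L=\max_{|S|\le2r^2}\sum_{j\in S}c_j$. Define

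$$
D_jf(x)=\int f(x^{j\to y})\,\mu_j(dy),\qquad D=\sum_jD_j.
$$

We have $|D_jf(x)|\le c_jo_j(x)$. By the two constraints in (8),

$$
\|Df\|_\infty\le L\operatorname{osc}f.
$$

The operator $D$ preserves the class of functions of order at most $r$, and $\operatorname{osc}g\le2\|g\|_\infty$ for every $g$. Iterating gives

$$
\|D^if\|_\infty\le\tfrac12(2L)^i\operatorname{osc}f\qquad(i\ge1).
$$

The $D_j$ commute by Fubini's theorem. Moreover $D_j^2=0$, because $D_jf$ does not depend on $x_j$ and $\mu_j$ has total mass zero. Consequently

$$
\prod_{j=1}^K(I+D_j)=\sum_{i=0}^K\frac{D^i}{i!}.
$$

The left side, applied to $f$ and evaluated at $x$, is the integral of $f$ against $\bigotimes_j(\delta_{x_j}+\mu_j)$. Thus, for every $x$,

$$
\Big|\int f\,d\bigotimes_j(\delta_{x_j}+\mu_j)-f(x)\Big|
\le\frac{e^{2L}-1}{2}\operatorname{osc}f.
\tag{9}
$$

*Step 3 (an exact representation of the product law).* Let $X_1,\dots,X_K$ be adapted to a filtration $(\mathcal F_j)$, and let $\tilde\pi_j$ be the conditional law of $X_j$ given $\mathcal F_{j-1}$. Put $m_j=\delta_{X_j}+P_j-\tilde\pi_j$. We claim that

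$$
\mathbb E\int f\,d(m_1\otimes\dots\otimes m_K)=\mathbb E_Qf.
\tag{10}
$$

Define

$$
I_j=\int f\,d(m_1\otimes\dots\otimes m_j\otimes P_{j+1}\otimes\dots\otimes P_K).
$$

Let $g_j(y)$ be the same integral with $m_j$ replaced by $\delta_y$. This function is determined by $\mathcal F_{j-1}$ and is bounded by $3^K\|f\|_\infty$. We have

$$
I_j-I_{j-1}=g_j(X_j)-\int g_j\,d\tilde\pi_j,
$$

which has conditional mean zero given $\mathcal F_{j-1}$. Hence $\mathbb EI_K=I_0=\mathbb E_Qf$, proving (10).

*Step 4 (stopping).* Write $\Lambda=\Lambda_{2r^2}$. Let $\tau$ be the first $j$ for which some set of at most $2r^2$ of the numbers $a_1,\dots,a_j$ has sum greater than $\frac12$. Set $\tau=\infty$ if there is no such $j$. The event $\{\tau\le j\}$ is determined by $G_1,\dots,G_{j-1}$.

Take $Z\sim Q$ independent of $G$, and let $\mathcal F_j$ be generated by $G_1,Z_1,\dots,G_j,Z_j$. Define $X_j=G_j$ for $j<\tau$ and $X_j=Z_j$ otherwise. Then $\tilde\pi_j=\pi_j$ for $j<\tau$, and $\tilde\pi_j=P_j$ otherwise.

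Apply (9) pathwise with $x=X$ and $\mu_j=P_j-\tilde\pi_j$. Here $L\le\min\{\Lambda,\frac12\}$. By convexity, $(e^{2L}-1)/2\le(e-1)L$ on $[0,\frac12]$. Together with (10), this gives

$$
|\mathbb Ef(X)-\mathbb E_Qf|\le(e-1)\operatorname{osc}(f)\,\mathbb E\Lambda.
$$

Since $X=G$ on $\{\Lambda\le\frac12\}$, we also have

$$
|\mathbb Ef(G)-\mathbb Ef(X)|\le\operatorname{osc}(f)\Pr(\Lambda>\tfrac12)\le2\operatorname{osc}(f)\,\mathbb E\Lambda.
$$

Adding these bounds proves (i), because $e+1<4$.

*Step 5 (Sobol moments).* The function

$$
f_k(x)=\int\big(h(x)-h(x^{k\to y})\big)^2P_k(dy)
$$

has order at most $2d$ and takes values in $[0,4B^2]$. Its means under $P$ and $Q$ are the two numerators in Assumption 2. Part (i) bounds their difference by $16B^2\mathbb E\Lambda_{8d^2}$.

The same bound applies to $(h-c)^2$ for every $c\in[-B,B]$. Under either law, the variance of $h$ is the minimum of $\mathbb E(h-c)^2$ over these $c$. The two variances therefore differ by at most the same amount. $\blacksquare$

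**Scope of the bound.** The moments in Step 5 depend only on marginals of at most $2d$ groups. One may therefore compute $\mathbb E\Lambda_{8d^2}$ for any law sharing those marginals with $P$, and in any ordering of the groups.

The coefficients must be ranked before taking expectations. Let $G_1=(J,\epsilon)$, with $J$ uniform on $\{2,\dots,K\}$ and $\epsilon$ an independent random sign. Set $G_J=\epsilon$, and let the remaining groups be independent random signs. Then $\max_j\mathbb Ea_j=1/(2K-2)$. Yet the order-two function $\epsilon x_J$ has mean one under $P$ and mean zero under $Q$.

### B.3 Finite-Sample Concentration: Statement and Proof

**Proposition 3 (Uniform error of the matched-pair estimator).** Suppose Assumptions 1–3 hold, $4\eta+\rho\le\frac12$, and $|Y|,|Y^{(k)}|\le B$. Let $\beta\in(0,1)$ and $M\ge144\kappa\log(6/\beta)$.

(i) (*Observed target*) Fix positive weights $w_k$ summing to one, and put $u_k=\kappa\log(6/(\beta w_k))/M$. With probability at least $1-\beta$,

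$$
|\widehat{\mathrm{ST}}_k-t_k|\le22\sqrt{t_ku_k}+8u_k\qquad\text{for all }k.
$$

(ii) (*Ideal target*) Let $b=11\eta+3\rho$ and let $\nu$ be as in (5). With probability at least $1-\beta$,

$$
\max_k|\widehat{\mathrm{ST}}_k-s_k|
\le12b+22\sqrt{\frac{\kappa\log(12\nu/\beta)}{M}}+\frac{19\kappa\log(12K/\beta)}{M}.
$$

Equal weights in (i) recover the second statement in (1).

*Proof.*

*Step 1 (numerators and denominator).* We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Chapter 2). The average of $M$ i.i.d. variables in $[0,c]$ with mean $\mu$ lies within $\sqrt{2c\mu x/M}+cx/M$ of $\mu$, except with probability at most $2e^{-x}$.

Proposition 1(iv) gives $V:=\operatorname{Var}Y\ge v_0/2$ and $t_k\le1+b\le\frac52$. The variable $(Y-Y^{(k)})^2/(2V)$ lies in $[0,4\kappa]$ and has mean $t_k$. By a union bound, outside an event of probability $\beta/3$,

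$$
\Big|\frac{\widehat N_k}{2V}-t_k\Big|\le\sqrt{8t_ku_k}+4u_k\qquad\text{for all }k.
$$

Put $u_0=\kappa\log(6/\beta)/M\le1/144$. The variable $(Y-\mathbb EY)^2/V$ lies in $[0,8\kappa]$ and has mean one. Its average is within $4\sqrt{u_0}+8u_0$ of one, except with probability $\beta/3$. Hoeffding's inequality gives $(\bar Y-\mathbb EY)^2/V\le4u_0$, except with probability $\beta/3$. Outside these events,

$$
|\widehat V/V-1|\le4\sqrt{u_0}+12u_0\le5\sqrt{u_0}<\tfrac12.
$$

Since $u_0\le u_k$ and $t_k\le\frac52$,

$$
|\widehat{\mathrm{ST}}_k-t_k|\le2\big(\sqrt{8t_ku_k}+4u_k+5t_k\sqrt{u_0}\big)\le22\sqrt{t_ku_k}+8u_k.
$$

*Step 2 (choosing the weights).* Take $w_k=\frac12(1/K+s_k/\nu)$. These weights enter only the analysis. They give $u_k\le\kappa\log(12K/\beta)/M$. Because $s\log(c/s)$ increases on $(0,1]$ when $c\ge e$, they also give

$$
s_ku_k\le\kappa\log(12\nu/\beta)/M.
$$

Finally, $t_k\le s_k+b$ implies $\sqrt{t_ku_k}\le\sqrt{s_ku_k}+(b+u_k)/2$. Substitute into (i) and add $|t_k-s_k|\le b$. $\blacksquare$

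### B.4 Minimax Optimality: Statement and Proof

Let $\mathcal C$ be the class of models satisfying Assumptions 1–4, $|Y|,|Y^{(k)}|\le B$, and $\max_ja_j\le\alpha$ almost surely. Define the minimax error $R$ as the infimum of all $u$ for which some estimator $\tilde s$, based on the $M$ output vectors, satisfies

$$
\sup_{\mathcal C}\Pr\Big(\max_k|\tilde s_k-s_k|>u\Big)\le\frac1{10}.
$$

**Proposition 4 (Minimax rate).** There are absolute constants $c,C>0$ with the following property. Let $K\ge5$, $3\le d\le K$, $\kappa\ge4$, $\alpha\in[0,1]$, $\eta,\rho\ge0$ and $M\ge1$, and let $\psi$ be given by (4).

(i) (*Structured model*) We have

$$
c\psi\le R\le C\left(\psi+\frac{\kappa\log K}{M}\right).
$$

(ii) (*Original model*) Suppose $4B\varepsilon_{\rm int}+\varepsilon_{\rm dep}\le v_0/2$. Over all models satisfying Assumptions 1–3 whose observed and ideal responses are almost surely bounded by $B$, the minimax error lies between $c$ and $C$ times

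$$
\min\big\{1,\ \eta+\rho+\sqrt{\kappa\log K/M}\big\}.
$$

Both upper bounds are attained by $\min\{1,\widehat{\mathrm{ST}}_k\}$.

*Proof.*

*Step 1 (upper bounds).* Proposition 2 allows us to replace $\rho$ by

$$
\rho'=\min\{\rho,\ 128\kappa\alpha\min(d^2,K)\}.
$$

If $4\eta+\rho'>\frac12$ or $M<144\kappa\log60$, then $\psi$ is bounded below by a positive absolute constant, and the clipped estimator has error at most one. Otherwise apply Proposition 3(ii) with $\beta=1/10$ and $\nu\le d$.

For (ii), use the same argument with $\rho'=\rho$ and $\nu\le K$. The term $\kappa\log K/M$ is at most its square root unless it exceeds one, in which case the trivial error bound suffices.

We now bound $R$ from below. If two models have the same output law and their values of $s_1$ differ by $g$, then $R\ge g/2$. Steps 2 and 3 use this observation.

*Step 2 (fidelity).* Let the groups be independent random signs, and put

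$$
h_\theta(x)=\sqrt{v_0}(x_1\cos\theta+x_2\sin\theta).
$$

Take $Y=h_{\pi/4}(G)$ and $Y^{(k)}=h_{\pi/4}(G^{(k)})$. With $u=\min\{\eta,\pi/4\}$, consider the two ideal responses $h_{\pi/4\pm u}$.

Each has variance $v_0$, is bounded by $\sqrt{2v_0}\le B$, and lies within $u\sqrt{v_0}$ of $h_{\pi/4}$ in $L^2(Q)$. Both models belong to $\mathcal C$. Their first indices differ by $\sin2u\ge\min\{\eta,1\}$. Thus

$$
R\ge\tfrac12\min\{1,\eta\}.
\tag{11}
$$

*Step 3 (dependence).* Put

$$
\ell=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\sqrt{\frac{K-3}2}\Big\rfloor\Big\},
\qquad m=\ell^2,\qquad
a=\min\Big\{\alpha,\frac{\rho}{\kappa m},\frac1{\kappa m}\Big\}.
$$

Then $\ell\ge1$, $m\ge\min(d^2,K)/20$ and $ma\le\frac14$.

The first three groups are independent random signs. They are followed by $m$ pairs of groups $(U_j,V_j)$, independent of each other and of the signs. In each pair, $U_j$ is uniform on $\mathbb R/\mathbb Z$, and $V_j-U_j$ is independent of $U_j$ and uniform on $[a,1)$. Any remaining groups are constant. Each $V_j$ has a uniform marginal and dependence coefficient $a\le\alpha$. All other coefficients vanish.

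Let $W$ count the pairs with $V_j-U_j\in[0,a)$. Under $P$, we have $W=0$. After one member of a pair is resampled, $W$ is Bernoulli$(a)$. Under $Q$, it is Binomial$(m,a)$.

With $T_\ell$ the Chebyshev polynomial of degree $\ell$, define

$$
\phi(w)=\tfrac12\big(1-T_\ell(1-2w/m)\big).
$$

Then $0\le\phi\le1$ on $[0,m]$ and $\phi(0)=0$. Since $1\le\ell\arcsin(1/\ell)\le\pi/2$,

$$
\phi(1)=\sin^2\big(\ell\arcsin(1/\ell)\big)\ge\sin^21>0.7.
$$

Consider the two responses

$$
h_i(x)=\sqrt{v_0}\,x_3+\frac B2\,x_i\,\phi(W),\qquad i=1,2,
$$

with exact outputs $Y=h_i(G)$ and $Y^{(k)}=h_i(G^{(k)})$. Both are bounded by $B$ and have order at most $2\ell+1\le d$.

Put $v_1=(B^2/4)\mathbb E_Q\phi(W)^2$. The bounds $Q(W\ge1)\le ma$ and $Q(W=1)\ge\frac34ma$ give

$$
\frac{B^2ma}{16}\le v_1\le\frac{B^2ma}{4}\le\frac{v_0}{4}.
$$

We next check Assumption 2. The variances under $P$ and $Q$ are $v_0$ and $v_0+v_1$. For $k=3$, both numerators equal $2v_0$. For $k\ne3$, the term $\sqrt{v_0}x_3$ cancels. The numerator is then at most $B^2a/4$ under $P$. Under $Q$, it is at most twice the variance of the remaining term, which is $2v_1$. All discrepancies are thus at most $B^2ma\le\varepsilon_{\rm dep}$, and both models belong to $\mathcal C$.

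Resampling group 1 or 2 has no effect on the output, because $W=0$. In the other outputs, $G_i$ appears only as a random sign independent of all other variables present. The joint output law therefore does not depend on $i$. However, $s_1=0$ for $h_2$, whereas for $h_1$,

$$
s_1=\frac{v_1}{v_0+v_1}\ge\frac{\kappa ma}{20}.
$$

It follows that

$$
R\ge\frac{\kappa ma}{40}\ge\frac1{800}\min\{1,\ \rho,\ \kappa\alpha\min(d^2,K)\}.
\tag{12}
$$

*Step 4 (sampling).* We use the following case of Theorem 2.5 in Tsybakov (2009). Suppose $n\ge2$ and the data laws $\mathbb P_0,\dots,\mathbb P_n$ have parameters at pairwise distance at least $\Delta$. If $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le(\log n)/16$ for all $j$, then every estimator has error at least $\Delta/2$, under one of these laws, with probability at least

$$
\frac{\sqrt n}{1+\sqrt n}\left(\frac78-\frac1{\sqrt{8\log n}}\right)>\frac14.
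$$

Let $n=d-1$. Take all groups independent, with the first $K-1$ being random signs. The last group is $(H,\epsilon,\zeta_1,\dots,\zeta_n)$. Its entries are independent, with $H$ Bernoulli$(1/\kappa)$, $\epsilon$ a random sign, and $\zeta_j$ Bernoulli$(\theta_j)$. Use exact outputs from

$$
h=BH\epsilon\prod_{j=1}^nx_j^{\zeta_j}.
$$

This response has order at most $d$ and variance $v_0$, and $s_j=\theta_j$ for $j\le n$. Every such model belongs to $\mathcal C$.

In model 0, set every $\theta_j=\frac12$. In model $j$, change $\theta_j$ alone to $\frac12+\Delta$, where

$$
\Delta=\min\Big\{\frac12,\sqrt{\frac{\kappa\log n}{128M}}\Big\}.
$$

The index vectors are at pairwise sup-norm distance at least $\Delta$. Each output vector is a fixed function of independent random signs and two independent copies of $(H,H\zeta)$. The divergence of Bernoulli$(\frac12+\Delta)$ from Bernoulli$(\frac12)$ is at most $4\Delta^2$. The chain rule and data processing therefore give

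$$
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac{8M\Delta^2}{\kappa}\le\frac{\log n}{16}.
$$

Since $\log(d-1)\ge\frac12\log d$, we conclude that

$$
R\ge\frac\Delta2\ge\frac1{32}\min\big\{1,\sqrt{\kappa\log d/M}\big\}.
\tag{13}
$$

*Step 5 (combining the bounds).* The largest of the right sides of (11)–(13) is at least an absolute constant times $\psi$. This proves (i). For $d=K$ and $\alpha=1$, the class $\mathcal C$ is contained in the class of (ii). There $\rho\le\frac12$, so $\psi$ equals the rate stated in (ii), and its lower bound follows. $\blacksquare$
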